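\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Eff}{\mathscr{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\reach}{\rightsquigarrow}

\title{Efficient points in noncommutative sums of finite sets:\\ a classification of solvable and linear groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two finite sets of alternatives with different efficient points may acquire the same efficient points once a third finite set is added to each. In an abelian ordered group, this can happen exactly when their best elements are tied under every invariant ranking compatible with the order. This paper determines the solvable groups and the linear groups in which that criterion remains valid for every isotone partial order. They are the groups whose finitely generated subgroups are built, modulo a locally finite normal subgroup, from torsion-free abelian groups of finite rank on which conjugation has only positive real eigenvalues. Among solvable and linear groups, the same condition is necessary and sufficient for any two nonempty finite subsets to have a common multiple. For discounted plans judged on two or more criteria, the criterion is valid if and only if the discount factor is an algebraic number all of whose conjugates are positive.
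\end{abstract}

\section{Introduction}\label{sec1}

Suppose that the alternatives of a decision problem form a group $G$, with $xy$ standing for ``$x$ followed by $y$'', and that they are partially ordered by a relation $R$, with $xRy$ meaning that $x$ is no worse than $y$. A point $y$ of a set $X\subseteq G$ is \emph{efficient} if $xRy$ holds for no other $x\in X$, and $\Eff(X)$ is the set of these points. Since the operation need not commute, we write the sum set of $A$ and $B$ multiplicatively: $AB=\{ab: a\in A,\ b\in B\}$.

The subject of this paper is the equality
\begin{equation}\tag{E}\label{E}
\Eff(AB)=\Eff(AC).
\end{equation}
We regard the finite sets $B$ and $C$ as given, and ask whether some nonempty finite set $A$ satisfies (\ref{E}). In other words, can an earlier decision erase the difference between $B$ and $C$?

\citet{mifrani} studies the case where $C$ consists of the identity alone, in a group that need not be abelian, starting from a result of \citet{yu} and \citet{ehrgott}. The main proofs in that paper follow a chain of dominations in a finite set until it closes into a cycle, and then invoke axioms that forbid such cycles. Without those axioms, the same argument gives a necessary condition for (\ref{E}), which we call the \emph{cycle condition}. It implies a second one, the \emph{scalarization condition}: the best elements of $B$ and $C$ must be tied under every invariant ranking compatible with $R$. Such rankings are the abstract form of weighted sums of criteria.

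In an abelian group both conditions are also sufficient. This goes back to the theory of integral dependence in ordered groups \citep{lorenzen,coquand}, and its counterpart for convex sets is the cancellation law of \citet{radstrom}. Commutativity enters at a definite point. Each cycle yields a set that makes one alternative redundant, and the sum of these sets serves for all the alternatives at once. That step is lost as soon as the order of decisions matters, as it does when rewards are discounted.

We determine, for all solvable groups and all linear groups, whether the conditions are sufficient for every isotone partial order (Theorem~\ref{thm:main}). The answer is governed by the eigenvalues of conjugation on the torsion-free abelian factors of the finitely generated subgroups: these factors must have finite rank, and the eigenvalues must be real and positive. The conditions are sufficient in many groups of exponential growth, among them the rational triangular matrices with positive diagonal. They are insufficient in the infinite dihedral group, which has a cyclic subgroup of index two. For discounted plans with at least two criteria (Theorem~\ref{thm:discount}), they are sufficient when the discount factor is $9/10$ or $(3-\sqrt5)/2$, and insufficient when it is $1/\sqrt2$ or $1/e$.

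Most work on efficient points in sum sets takes place in $\RR^q$ and concerns their computation \citep{kerberenes,klamroth,funke}. The results closest to ours come from algebra. \citet{rhemtulla} and \citet{formanek} showed that a one-sided invariant partial order on a torsion-free nilpotent group extends to a total one; see \citet{colacito} and \citet{bodart} for recent developments. Results of that kind relate the two necessary conditions to each other, but do not produce the set $A$. We shall see that its existence is tied to Ore's condition for finite sets, which asks for solutions of $XB=YC$. For a group algebra without zero divisors, Ore's condition is equivalent to amenability, by theorems of Tamari and Kielak \citep[see][]{bartholdi}. All solvable groups are amenable, so Theorem~\ref{thm:main} shows that the condition for sets is much more selective. We know of no earlier classification for it.

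The main step of our proof is a game on a solvable Lie group, in which one player names a half-space and the other takes a step inside it. The half-spaces are those that occur in the description of maximal subsemigroups by \citet{lawson}. In a vector space the winning strategy is that of \citet{blackwell}.

Section~\ref{sec2} fixes the terminology. Section~\ref{sec3} contains the results and the main proofs, and Section~\ref{sec4} lists what remains open. Two lemmas on the structure of solvable groups are proved in the appendix.

\section{Notation and assumptions}\label{sec2}

The identity of $G$ is $1$ and its commutator subgroup is $G'$. Unless we say otherwise, $A$, $B$ and $C$ are nonempty finite subsets of $G$. An \emph{order} is a reflexive relation $R$ on $G$ with the following properties:
\begin{itemize}
\item[(P1)] $xRy$ and $yRz$ imply $xRz$;
\item[(P2)] $xRy$ and $yRx$ imply $x=y$;
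\item[(P3)] $xRy$ implies $(gx)R(gy)$ and $(xg)R(yg)$ for every $g\in G$.
\end{itemize}
Equality is an order, and for it $\Eff(X)=X$.

Put $Z=\{z\in G: 1Rz\}$. This set is closed under products, and $XZ$ consists of the points $y$ such that $xRy$ for some $x\in X$. We have $\Eff(XZ)=\Eff(X)$ for every $X$, and $\Eff(X)Z=XZ$ for finite $X$. Hence the inclusions
\begin{equation}\label{incl}
AC\subseteq ABZ\quad\text{and}\quad AB\subseteq ACZ
\end{equation}
imply (\ref{E}) for an arbitrary set $A$, and are equivalent to (\ref{E}) for a finite one.

A \emph{ranking} is a complete and transitive relation $\succeq$ on $G$ such that $x\succeq y$ implies $gx\succeq gy$. Ties are allowed, and $\succ$ denotes the strict part. A ranking is \emph{compatible} with $R$ if $xRy$ implies $x\succeq y$. The rankings form a closed subset of the compact space $\{0,1\}^{G\times G}$. The cycle and scalarization conditions read as follows.
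\begin{itemize}
\item[(CY)] For each $c\in C$ there are $n\geq1$ and $b_1,\dots,b_n\in B$ with $(c^{-1}b_1)\cdots(c^{-1}b_n)\,R\,1$, and the same holds with $B$ and $C$ exchanged.
\item[(SC)] Under every ranking compatible with $R$, the best elements of $B$ are tied with the best elements of $C$.
\end{itemize}
A \emph{multiple} of $B$ is a set $XB$ with $X$ nonempty and finite.

A group is \emph{locally finite} if its finitely generated subgroups are finite. The \emph{rank} of a torsion-free abelian group $M$ is the dimension of $M\otimes\QQ$. We call $G$ \emph{positive} if it has normal subgroups $G_0\leq G_1\leq\dots\leq G_r=G$ such that
\begin{itemize}
\item $G_0$ is locally finite;
\item each $G_i/G_{i-1}$ is torsion-free abelian of finite rank;
\item conjugation by any element of $G$ has only positive real eigenvalues on each $(G_i/G_{i-1})\otimes\QQ$.
\end{itemize}
Eigenvalues are always taken in $\CC$. Subgroups of positive groups are positive, as one sees by intersecting the series with them. We call $G$ \emph{locally positive} if its finitely generated subgroups are positive.

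For a complex number $\gamma\neq0$, let $\Gamma_\gamma$ be the group of affine maps of $\CC$ generated under composition by $z\mapsto z+1$ and $z\mapsto\gamma z$. Its elements are the maps $z\mapsto\gamma^jz+w$ with $j\in\ZZ$ and $w\in\ZZ[\gamma,\gamma^{-1}]$.

Finally, a \emph{split group} is a connected, simply connected real Lie group whose Lie algebra has a chain of ideals of every dimension. Equivalently, the Lie algebra is solvable and its adjoint operators have only real eigenvalues. Connected Lie subgroups of a split group are closed and split, quotients by connected normal Lie subgroups are split, and the exponential map is a diffeomorphism \citep[see][]{dixmier,knapp}. In particular, the real powers $x^s$ of an element are well defined. A subset is \emph{bounded} if its closure is compact.

\section{Conditions for the validity of equality (\ref{E})}\label{sec3}

Table~\ref{table1} lists the results of this section.

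\begin{table}[ht]
\centering\small
\begin{tabular}{|c|p{4.3cm}|p{2.1cm}|p{5.6cm}|}
\hline
\textbf{Theorem} & $G$ & $R$ & \textbf{Status of (CY) and (SC)}\\
\hline
\ref{thm:nec} & Any group & Any order & Necessary\\
\hline
\ref{thm:suff} & Locally positive & Any order & Sufficient\\
\hline
\ref{thm:fail} & A subgroup maps onto $\Gamma_\gamma$, with $\gamma\notin[0,\infty)$ & Equality & Not sufficient\\
\hline
\ref{thm:main} & Solvable or linear & All orders & Sufficient for all orders if and only if $G$ is locally positive\\
\hline
\ref{thm:discount} & Discounted plans, at least two criteria & Product order, equal durations & Sufficient if and only if the discount factor is algebraic with positive conjugates\\
\hline
\end{tabular}
\caption{The two conditions as tests for the existence of a finite set $A$ satisfying (\ref{E}).}
\label{table1}
\end{table}

The first theorem holds in every group. Its first implication is the cycle argument of \citet{mifrani}, and its last is the classical argument for abelian groups, where $BC=CB$ is a common multiple of $B$ and $C$.

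\begin{theorem}\label{thm:nec}
For any order, if (\ref{E}) holds for some finite $A$, then (CY) holds, and (CY) implies (SC). If any two nonempty finite subsets of $G$ have a common multiple, then (CY) implies that (\ref{E}) holds for some finite $A$.
\end{theorem}

\begin{proof}
Assume (\ref{incl}) and fix $c\in C$. For each $a\in A$ there are $a'\in A$ and $b\in B$ with $(a'b)R(ac)$. Iterating in the finite set $A$, we find $a_0,\dots,a_n=a_0$ and $b_1,\dots,b_n$ such that $(a_ic)(c^{-1}b_i)\,R\,(a_{i-1}c)$ for each $i$. By (P1) and (P3),
\[
(a_nc)(c^{-1}b_n)\cdots(c^{-1}b_1)\;R\;(a_0c).
\]
Cancelling $a_0c$ gives one half of (CY), and the other half is symmetric.

Suppose that a compatible ranking has $c\succ b$ for all $b\in B$. Then every $c^{-1}b$ is strictly below $1$, and so is every product of such elements. This contradicts (CY). By symmetry, (CY) implies (SC).

Now assume (CY), and let $b_1,\dots,b_n$ be the elements it provides for $c$. Put $p_0=1$, $p_i=p_{i-1}c^{-1}b_i$, and $A_c=\{p_0,\dots,p_{n-1}\}c^{-1}$. The set $A_cB$ contains $p_1,\dots,p_n$, and $p_nRp_0$. Thus $A_cc\subseteq A_cBZ$, and the same inclusion holds for every multiple of $A_c$. Define $A_b$ symmetrically for $b\in B$. By induction, the finitely many sets $A_b$ and $A_c$ have a common multiple $A$, and it satisfies (\ref{incl}).
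\end{proof}

\begin{example}
In $\ZZ^2$ with the product order, let $B=\{(2,0),(0,2)\}$ and $C=B\cup\{(1,1)\}$. The point $(1,1)$ is efficient in $C$. Yet for $A=\{(1,0),(0,1)\}$, both sum sets equal $\{(3,0),(2,1),(1,2),(0,3)\}$.
\end{example}

\begin{example}
For $C=\{1\}$, condition (CY) says that some product of elements of $B$ is no worse than $1$, and that each $b\in B$ has a positive power in $Z$. Even this case depends on the group. In the infinite dihedral group $\Gamma_{-1}$, ordered by equality, let $B$ consist of the identity and the reflections $z\mapsto-z$ and $z\mapsto1-z$. Then (CY) holds. But $B$ generates an infinite group, so $AB=A$ is impossible for finite $A$.
\end{example}

We now state the principal results. The proof of Theorem~\ref{thm:suff} requires some preparation, so we shall treat Theorem~\ref{thm:fail} first.

\begin{theorem}\label{thm:suff}
Let $G$ be locally positive. Then any two nonempty finite subsets of $G$ have a common multiple. Moreover, for every order, (SC) implies that (\ref{E}) holds for some finite $A$.
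\end{theorem}

\begin{theorem}\label{thm:fail}
Suppose that a subgroup $K$ of $G$ has a homomorphism onto $\Gamma_\gamma$, where $\gamma\in\CC\setminus[0,\infty)$. Then there are finite sets $B\subseteq C\subseteq K$ that satisfy (CY) for every order, although $AB\neq AC$ for every nonempty finite $A\subseteq G$.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that each finitely generated subgroup of $G$ either has a solvable subgroup of finite index or contains a free group of rank two. Then the following are equivalent.
\begin{itemize}
\item[(a)] For every order and all $B,C$, condition (SC) implies that (\ref{E}) holds for some finite $A$.
\item[(b)] For every order and all $B,C$, condition (CY) implies that (\ref{E}) holds for some finite $A$.
\item[(c)] Any two nonempty finite subsets of $G$ have a common multiple.
\item[(d)] No subgroup of $G$ has a homomorphism onto a group $\Gamma_\gamma$ with $\gamma\in\CC\setminus[0,\infty)$.
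\item[(e)] $G$ is locally positive.
\end{itemize}
\end{theorem}

The hypothesis of Theorem~\ref{thm:main} holds for every solvable group. By the theorem of \citet{tits}, it also holds for every group of invertible matrices over a field.

\begin{example}
The following groups are locally positive: nilpotent groups, the lamplighter groups $(\ZZ/m\ZZ)\wr\ZZ^d$, and the rational upper triangular matrices with positive diagonal. The group $\ZZ^2\rtimes\ZZ$ defined by the matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ is positive as well. It has index two in the group defined by $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, which is isomorphic to $\Gamma_\gamma$ with $\gamma=(1-\sqrt5)/2$. So all five statements hold in the first group and fail in the second.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\varphi=|\arg\gamma|\in(0,\pi]$, and let $n$ be the least integer with $n\varphi\geq\pi$. The rays through $1,\gamma,\dots,\gamma^n$ leave no angular gap larger than $\pi$. Hence $\sum_{k=0}^n\lambda_k\gamma^k=0$ for some $\lambda_k\geq0$ with sum $1$. Put
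\[
f=\sum_{k=0}^n\gamma^k,\qquad v_\sigma=\sum_{k=0}^n\sigma_k\gamma^k\quad\text{for }\sigma\in\{-1,1\}^{n+1}.
\]
The convex hull of the points $v_\sigma$ is $\Delta=\{\sum t_k\gamma^k: -1\leq t_k\leq1\}$. We have $f=\sum(1-\lambda_k)\gamma^k$, and one of these coefficients lies strictly between $-1$ and $1$. Therefore neither $f$ nor $-f$ is an extreme point of $\Delta$.

For each $\sigma$, consider the following elements of $\Gamma_\gamma$:
\[
c_\sigma(z)=z+v_\sigma,\qquad b_{\sigma,k}(z)=\gamma z+\sigma_kf\quad(0\leq k<n),\qquad b_{\sigma,n}(z)=\gamma^{-n}z+\sigma_nf.
\]
The product $(c_\sigma^{-1}b_{\sigma,0})\cdots(c_\sigma^{-1}b_{\sigma,n})$ is the translation by
\[
\sum_{k=0}^n\gamma^k(\sigma_kf-v_\sigma)=v_\sigma f-fv_\sigma=0.
\]
Choose preimages of all these maps in $K$. For each $\sigma$, multiply the preimage of $b_{\sigma,n}$ by an element of the kernel so that the corresponding product in $K$ is $1$. Let $B$ consist of the chosen preimages of the $b_{\sigma,k}$, and let $C$ consist of $B$ and the chosen preimages of the $c_\sigma$. Then (CY) holds for every order, since elements of $B\cap C$ satisfy it with a single factor.

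Suppose that $AB=AC$. After a left translation, $A$ meets $K$, and we may replace $A$ by $A\cap K$. Map the equality to $\Gamma_\gamma$ and evaluate both sides at $0$. This gives a nonempty finite set $Y\subseteq\CC$. The left side shows that each point of $Y$ has the form $a(\pm f)$, with $a$ in the image of $A$. The right side shows that $a(\Delta)$ lies in the convex hull of $Y$. So this convex hull has no extreme point, which is impossible.
\end{proof}

To prove Theorem~\ref{thm:suff}, we look for finite sets that locally contain a half-space at each of their points, much as a large ball does in $\RR^q$. Let $S\subseteq G$ be finite. A nonempty set $F\subseteq G$ is \emph{$S$-round} if for each $x\in F$ there is a ranking $\succeq_x$ of $G$ such that
\[
s\in S\text{ and }s\preceq_x1\quad\Longrightarrow\quad xs\in F.
\]
The ranking may vary with $x$ and need not be compatible with $R$. Left translates of $S$-round sets are $S$-round.

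\begin{proposition}\label{prop:round}
If $G$ has a finite $S$-round subset for every finite $S$, then both conclusions of Theorem~\ref{thm:suff} hold in $G$.
\end{proposition}

\begin{proof}
Let $F$ be finite and round for $S=B^{-1}B\cup C^{-1}C$. Given $x\in F$, let $b$ be a best element of $B$ under $\succeq_x$. Then $x\in xb^{-1}B\subseteq F$. So $F$ is a multiple of $B$, and likewise of $C$.

Now assume (SC). We claim that for every ranking $\succeq$, compatible or not, and every $c\in C$, some $d\in BZ$ satisfies $d\succeq c$. Put
\[
I=\{g\in G: g\preceq z\text{ for some }z\in Z\}.
\]
The translates $gI$ are lower sets for $\succeq$, so any two of them are nested. Declaring $g\succeq' h$ when $gI\supseteq hI$ therefore defines a ranking. It is compatible with $R$, because $zI\subseteq I$ for $z\in Z$. By (SC), some $b\in B$ has $bI\supseteq cI$. Since $c\in cI$, this gives $c\preceq bz$ for some $z\in Z$, as claimed.

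Apply the claim to the ranking that compares $g$ and $h$ as $\succeq$ compares $gc^{-1}$ and $hc^{-1}$. We obtain $d\in BZ$ with $dc^{-1}\succeq1$, that is, $cd^{-1}\preceq1$. The space of rankings is compact, so $d$ can always be drawn from one finite set $B^*\subseteq BZ$. Define $C^*\subseteq CZ$ symmetrically.

Let $A$ be finite and round for $S=C(B^*)^{-1}\cup B(C^*)^{-1}$. For $a\in A$ and $c\in C$, some $d\in B^*$ has $cd^{-1}\preceq_a1$. Then $acd^{-1}\in A$, so $ac\in AB^*$. Thus $AC\subseteq AB^*$, and similarly $AB\subseteq AC^*$. This gives (\ref{incl}).
\end{proof}

We shall first construct round sets in a split group $H$, and then pull them back to $G$. Consider a continuous action of $H$ on $\RR$ by increasing affine maps $z\mapsto\theta(x)z+\beta(x)$, so that
\begin{equation}\label{cocycle}
\beta(xy)=\beta(x)+\theta(x)\beta(y).
\end{equation}
If $\beta$ is not identically zero, we call $U=\{\beta<0\}$ a \emph{half-space} of $H$, and $K=\{\beta=0\}$ its \emph{boundary}. By (\ref{cocycle}), $K$ is a proper closed subgroup, $H$ is the disjoint union of $U$, $K$ and $U^{-1}$, and the sets $UU$, $UK$ and $KU$ lie in $U$. A one-parameter group of affine maps of $\RR$ fixes $0$ as soon as its time-one map does. Hence $K$ is connected, and so it is a split group of smaller dimension.

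A \emph{system of moves} on $H$ is a family of nonempty compact sets, called moves, such that every half-space contains at least one of them. It defines a game. At position $x$, a controller chooses a move $M$, an opponent chooses $m\in M$, and the position becomes $xm$.

Write $X\reach Y$ if there are a finite subfamily of moves and an integer $n$ with the following property: from any point of $X$, the controller can use these moves to force a visit to $Y$ after at least one and at most $n$ turns. This relation is transitive. We shall also use two simple rules.
\begin{itemize}
\item[(i)] If $X\reach Y$, then $WX\reach WY$ for every $W\subseteq H$.
\item[(ii)] If $X\reach LE$, with $X$ bounded, $L$ closed and $E$ compact, then $X\reach WE$ for some compact $W\subseteq L$.
\end{itemize}
The first holds because the game is invariant under left translation. The second holds because the positions that can occur within $n$ turns form a bounded set. A \emph{home} is a nonempty compact set $D$ such that $X\reach D$ for every bounded $X$.

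\begin{proposition}\label{prop:game}
Every system of moves on a nontrivial split group has a home.
\end{proposition}

\begin{proof}
We use induction on the dimension. The split groups of dimension one or two are $\RR$, $\RR^2$ and the group of increasing affine maps of $\RR$.

\smallskip
\textbf{Case 1: $H=\RR^k$.} Here we need only that each set $\{\langle u,\cdot\rangle<0\}$ with $|u|=1$ contains a move. By compactness of the sphere, there are finitely many moves and constants $\delta,\kappa>0$ such that, for each unit vector $u$, one of these moves has $\langle u,m\rangle\leq-\delta$ and $|m|\leq\kappa$ at all its points $m$. At a position $x\neq0$, play the move for $u=x/|x|$. Then
\[
|x+m|^2\leq|x|^2-2\delta|x|+\kappa^2\leq|x|^2-1
\]
whenever $|x|\geq(\kappa^2+1)/(2\delta)$. The closed ball of that radius is a home. Here and in Case 2, the controller can begin with an arbitrary move, so that at least one turn is played.

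\smallskip
\textbf{Case 2: $H$ is the affine group.} Write positions as $(y,a)$ and steps as $(\beta,\theta)$, with $a,\theta>0$, so that
\[
(y,a)(\beta,\theta)=(y+a\beta,\ a\theta).
\]
Every nonzero linear combination of $\beta$ and $\theta-1$ satisfies (\ref{cocycle}) and defines a half-space.

For $\sigma=\pm1$ and $u\in\RR$, we choose a move $M(\sigma,u)$ on which $\sigma\beta+u(\theta-1)<0$. If $u_0>0$ is large enough, one move contained in $\{\theta<1\}$ serves for all $u\geq u_0$, and one contained in $\{\theta>1\}$ serves for all $u\leq-u_0$. By compactness, finitely many moves serve for $|u|\leq u_0$, with a uniform margin. So we use only finitely many moves, and there are $\delta,\kappa>0$ such that on $M(\sigma,u)$,
\begin{gather*}
\sigma\beta+u(\theta-1)\leq-2\delta,\qquad
\max\{|\beta|,\ |\log\theta|,\ \theta\log\theta-\theta+1\}\leq\kappa,\\
\operatorname{sign}(u)\log\theta\leq-\delta\quad\text{if }|u|\geq u_0.
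\end{gather*}

Put $\varepsilon=\delta/\kappa$ and $h=u_0/\varepsilon+\kappa$. Let the controller play $M(\sigma,\varepsilon\log a)$ at the position $(y,a)$. Whatever $\sigma$ is, $|\log a|$ falls by at least $\delta$ per turn as long as it exceeds $h$, and once it is at most $h$ it remains so. Moreover, in one turn the function
\[
\Phi_\sigma(y,a)=\sigma y+\varepsilon(a\log a-a)
\]
changes by
\[
a\bigl[\sigma\beta+(\varepsilon\log a)(\theta-1)+\varepsilon(\theta\log\theta-\theta+1)\bigr]\leq-\delta a.
\]

In the strip $|\log a|\leq h$, the difference $\Phi_\sigma-\sigma y$ is bounded, $\Phi_\sigma$ falls by at least $\delta e^{-h}$ per turn, and $y$ changes by at most $\kappa e^h$ per turn. The controller enters the strip and then fixes $\sigma$ so that $\sigma y\geq0$. This drives $\sigma y$ toward $-\infty$, and forces a visit to
\[
D=\{(y,a): |\log a|\leq h,\ |y|\leq\kappa e^h\}.
\]
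The time needed is bounded on every bounded set of initial positions, so $D$ is a home.

\smallskip
\textbf{Case 3: $\dim H\geq3$.} Let $\mathfrak h_1\subset\mathfrak h_2\subset\cdots$ be ideals of the Lie algebra with $\dim\mathfrak h_i=i$. The centralizer $\mathfrak c$ of $\mathfrak h_1$ is an ideal of codimension at most one. So one of the ideals $\mathfrak c\cap\mathfrak h_i$ has dimension two, and it is abelian because $\mathfrak h_1$ lies in its center. Let $N\cong\RR^2$ be the corresponding normal subgroup.

Let $L$ be a nontrivial connected Lie subgroup of $N$ that is normal in $H$. Half-spaces of $H/L$ pull back to half-spaces of $H$, so the images of the moves form a system on $H/L$. By induction this system has a home, which is the image of a compact set $D_L\subseteq H$. Playing the same strategies in $H$ gives $X\reach LD_L$ for every bounded $X$. By rule (i),
\begin{equation}\label{steer}
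X\reach gLD_L=LgD_L\qquad\text{for every bounded $X$ and every }g\in H.
\end{equation}
Put $D=D_N$. The main point is the following claim.

\begin{quote}
For each nonzero linear form $\chi$ on $N$, there is a compact set $W_\chi\subseteq\{n\in N:\chi(n)<0\}$ such that $D\reach W_\chi D$.
\end{quote}

To prove it, write $\chi^g(n)=\chi(gng^{-1})$. Normalizing, we obtain an action of $H$ on the circle of unit linear forms. Since $H$ is connected, it fixes the two unit forms that vanish on $\mathfrak h_1$, and it acts by increasing homeomorphisms on each of the two closed arcs between them. The supremum of an orbit in such an arc is a fixed point. Hence the closure of $\{\chi^g/|\chi^g|:g\in H\}$ contains a form $\chi_0$ whose kernel $L$ is normal in $H$.

Put $E=D_L$, and choose $v\in N$ with $\chi_0(v)=-1$. By (\ref{steer}) and rule (ii), $E\reach VE$ for some compact $V\subseteq vL$. Since $\chi_0=-1$ on $V$, there is $g\in H$ with $\chi^g<0$ on $V$. Thus $\chi$ is negative on the compact set $V_1=gVg^{-1}\subseteq N$. Rule (i) gives $gE\reach V_1gE$, and repetition gives
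\[
gE\reach V_1^{\,j}\,gE\qquad\text{for every }j\geq1.
\]
By (\ref{steer}) and rule (ii) again, there are compact sets $W_1,W_2\subseteq N$, independent of $j$, with $D\reach W_1gE$ and $gE\reach W_2D$. Combining the three stages, we get
\[
D\reach W_1V_1^{\,j}W_2\,D.
\]
For large $j$, the form $\chi$ is negative on $W_1V_1^{\,j}W_2$. This proves the claim.

Now regard the sets $W_\chi$ as moves on $N$. By Case 1, that game has a home $D^*\subseteq N$. The controller can imitate it in $H$ as follows. He records his position in the form $nd$, with $n\in N$ and $d\in D$. When the strategy on $N$ calls for $W_\chi$, he forces a position $nwd'$ with $w\in W_\chi$ and $d'\in D$, and treats $w$ as the opponent's reply. Only finitely many forms $\chi$ are used, so $WD\reach D^*D$ for every compact $W\subseteq N$. Finally, each bounded $X$ satisfies $X\reach WD$ for some such $W$. So $D^*D$ is a home.
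\end{proof}

The game controls the steps that lie strictly inside a half-space. A second induction takes care of the steps on its boundary.

\begin{proposition}\label{prop:bounded}
For every finite subset $S$ of a split group $H$, there is a bounded $S$-round subset of $H$ that contains $1$.
\end{proposition}

\begin{proof}
The trivial group presents no difficulty, so let $\dim H\geq1$ and use induction. For each half-space $U$, with boundary $K$, choose a bounded $(S\cap K)$-round subset $F_U$ of $K$ that contains $1$. Since $K$ is closed and $KU\subseteq U$, some nonempty compact set $M_U\subseteq U$ contains $F_U(S\cap U)$. The sets $M_U$ form a system of moves.

Let $D$ be a home, so that $D\reach D$, and fix strategies that achieve this. Let $F_0$ be the set of all positions that can occur under these strategies, from the start in $D$ up to the first return to $D$. Then $F_0$ is bounded. For each $x\in F_0$ there is a half-space $U(x)$, drawn from a fixed finite list, with $xM_{U(x)}\subseteq F_0$. Put
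\[
F=\bigcup_{x\in F_0}xF_{U(x)}.
\]
This set is bounded and contains $F_0$.

Consider a point $xf\in F$, where $x\in F_0$, $U=U(x)$ and $f\in F_U$. Let $\succeq_f$ be the ranking of the boundary $K$ attached to $f$. The set
\[
T=U\cup\{k\in K: k\preceq_f1\}
\]
is closed under products, and $T\cup T^{-1}=H$. So declaring $g\preceq h$ when $h^{-1}g\in T$ defines a ranking of $H$. Let $s\in S$ satisfy $s\preceq1$. If $s\in U$, then $xfs\in xM_U\subseteq F_0$. Otherwise $s\in K$ and $s\preceq_f1$, so $fs\in F_U$. In both cases $xfs\in F$. Thus $F$ is $S$-round, and a left translate of it contains $1$.
\end{proof}

Two lemmas connect these constructions with the hypotheses of the theorems.

\begin{lemma}\label{lem:embed}
Let $G$ be finitely generated and positive. Then there are a split group $H$, a homomorphism $\rho:G\to H$ with locally finite kernel, and a normal subgroup $N$ of $G$, with two properties. Every finitely generated subgroup of $N$ has a discrete image, and the preimage of every bounded set meets only finitely many cosets of $N$.
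\end{lemma}

\begin{proof}
See Section~\ref{app1}.
\end{proof}

\begin{lemma}\label{lem:structure}
If $G$ is finitely generated, has a solvable subgroup of finite index, and satisfies statement (d) of Theorem~\ref{thm:main}, then $G$ is positive.
\end{lemma}

\begin{proof}
See Section~\ref{app2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By Proposition~\ref{prop:round}, it suffices to find a finite $S$-round set for a given finite $S$.

Say that a subset of $S$ is \emph{realized} in a subgroup containing $S$ if it equals $\{s\in S:s\preceq1\}$ for some ranking of that subgroup. By compactness, a subset that is realized in every finitely generated subgroup containing $S$ is realized in $G$. As $S$ has finitely many subsets, some finitely generated subgroup containing $S$ realizes only subsets that are realized in $G$. A set that is $S$-round in this subgroup is $S$-round in $G$. So we may assume that $G$ is finitely generated and positive.

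Take $H$, $\rho$ and $N$ from Lemma~\ref{lem:embed}. By Proposition~\ref{prop:bounded}, there is a bounded $\rho(S)$-round set $F_H\subseteq H$ containing $1$. Let $F$ consist of the products $s_1\cdots s_n$, with $n\geq0$ and $s_i\in S$, such that $\rho(s_1\cdots s_i)\in F_H$ for all $i\leq n$. Rankings of $H$ pull back to rankings of $G$, so $F$ is $S$-round. It remains to show that $F$ is finite.

Suppose that $F$ meets only finitely many cosets $Jg_1,\dots,Jg_m$ of a subgroup $J$, where $g_1=1$. Let $J_0$ be generated by those of the finitely many elements $g_isg_j^{-1}$, with $s\in S$, that lie in $J$. Induction on $n$ shows that
\begin{equation}\label{cosets}
F\subseteq J_0g_1\cup\dots\cup J_0g_m.
\end{equation}
Apply this first with $J=N$. The group $\rho(J_0)$ is discrete and $\rho(F)$ is bounded, so $\rho(F)$ is finite. We may therefore apply (\ref{cosets}) again with $J=\ker\rho$. This time $J_0$ is finite, and so is $F$.
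\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:suff}, (e) implies (a) and (c). By Theorem~\ref{thm:nec}, each of these implies (b). Theorem~\ref{thm:fail}, with equality as the order, shows that (b) implies (d). Finally, assume (d). A free group of rank two maps onto $\Gamma_{-1}$, so $G$ contains none. Each finitely generated subgroup therefore has a solvable subgroup of finite index, and Lemma~\ref{lem:structure} gives (e).
\end{proof}

\begin{remark}\label{rem:torsion}
The hypothesis on $G$ was used only to pass from (d) to (e), and it cannot be dropped there. An infinite, finitely generated torsion group satisfies (d). Order it by equality, take $B=\{1\}$, and let $C$ be a finite generating set containing $1$. Then (CY) holds, but no finite $A$ has $AC=A$.
\end{remark}

The counterexample in the proof of Theorem~\ref{thm:main} uses equality as the order. The next result shows that the same dividing line appears for the usual order on reward vectors.

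Fix a discount factor $\gamma\in(0,1)$. A \emph{plan} is a pair $(r,j)\in\RR^q\times\ZZ$, where $r$ is a vector of discounted rewards and $j$ is a duration. Plans form a group $G_{q,\gamma}$ under
\[
(r,j)(r',j')=(r+\gamma^jr',\ j+j').
\]
Negative durations serve only to provide inverses, and a left translation removes them from any finite set $A$. Let $(r,j)R(r',j')$ mean that $j=j'$ and $r\geq r'$ in every coordinate. This is an order. Examples of compatible rankings are given by the values $\langle w,r\rangle+\gamma^j\tau$, where $w\geq0$ is a vector of weights and $\tau\in\RR$ is a terminal value.

\begin{theorem}\label{thm:discount}
Let $q\geq2$. If $\gamma$ is algebraic and all its conjugates over $\QQ$ are positive real numbers, then in $G_{q,\gamma}$ each of (CY) and (SC) is equivalent to the validity of (\ref{E}) for some finite $A$. For every other $\gamma\in(0,1)$, there are finite sets $B\subseteq C$ that satisfy both conditions and for which (\ref{E}) fails for every finite $A$.
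\end{theorem}

\begin{proof}
In the first case, take finitely many plans, and let $V$ be the span of their reward vectors over the field $\QQ(\gamma)$. The plans lie in the subgroup $V\rtimes\ZZ$. The space $V$ has finite dimension over $\QQ$, and the eigenvalues of multiplication by $\gamma$ on it are conjugates of $\gamma$. So this subgroup is positive, and Theorems~\ref{thm:nec} and~\ref{thm:suff} apply.

In the second case, there is a ring homomorphism $\ZZ[\gamma,\gamma^{-1}]\to\CC$ that sends $\gamma$ to a number $\gamma'\notin[0,\infty)$. Take $\gamma'=-1$ if $\gamma$ is transcendental, and a suitable conjugate otherwise. The plans with rewards $(p,-p,0,\dots,0)$, where $p\in\ZZ[\gamma,\gamma^{-1}]$, form a subgroup $K$ that maps onto $\Gamma_{\gamma'}$. Let $B\subseteq C\subseteq K$ be given by Theorem~\ref{thm:fail}. They satisfy (CY), and hence (SC).

Suppose that a finite $A$ satisfies (\ref{E}). Call the sum of the coordinates of $r$ the \emph{total} of the plan $(r,j)$, and let $A_0$ consist of the plans of largest total in $A$. Right multiplication by an element of $K$ preserves totals. For $a\in A_0$ and $c\in C$, there are $a'\in A$ and $b\in B$ with $(a'b)R(ac)$. Comparing totals shows that $a'\in A_0$ and $a'b=ac$. Hence $A_0C=A_0B$, contrary to Theorem~\ref{thm:fail}.
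\end{proof}

\begin{remark}\label{rem:compact}
The arithmetic condition is due to the finiteness of $A$. Let $G$ be any closed subgroup of a split group. Intersecting the sets of Proposition~\ref{prop:bounded} with $G$ gives bounded round subsets of $G$. Under (SC), the proof of Proposition~\ref{prop:round} then yields a bounded $A$ with $AC\subseteq AB^*$ and $AB\subseteq AC^*$. As $B^*$ and $C^*$ are finite, these inclusions pass to the closure of $A$. Now $G_{q,\gamma}$ is closed in the split group of maps $z\mapsto r+az$ of $\RR^q$ with $a>0$. So for every $\gamma\in(0,1)$, condition (SC) implies that (\ref{E}) holds for some nonempty \emph{compact} set $A$.
\end{remark}

\section{Summary and discussion}\label{sec4}

We asked when a finite set of earlier alternatives can make two finite sets yield the same efficient points. The cycle and scalarization conditions are necessary in every ordered group. Among solvable and linear groups, they are sufficient for all orders precisely when the group is locally positive, and precisely when its finite subsets have common multiples. In these classes, every failure can be traced to a group of affine maps of the complex plane with a multiplier that is not a positive real number.

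Three questions remain. First, we do not know whether some group outside the scope of Theorem~\ref{thm:main} satisfies (b) without being locally positive. Remark~\ref{rem:torsion} shows that the groups $\Gamma_\gamma$ are not the only obstruction in general.

Second, Theorem~\ref{thm:main} treats all the orders on a group together. For one fixed order, the conditions may be sufficient in a group that is not locally positive. This is so for any total order, since the order is then itself a compatible ranking and $A=\{1\}$ will do. Theorem~\ref{thm:discount} settles one natural family of orders, and a criterion for an arbitrary pair $(G,R)$ would be of interest.

Third, our construction relies on compactness and gives no bound on the size of $A$. Such a bound would be needed before these results could be used to discard alternatives in the computation of efficient points.

\section{Appendix: Proofs of Lemmas \ref{lem:embed} and \ref{lem:structure}}\label{sec5}

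We use the following known results. For the first three, see \citet{lennox} and \citet{malcev}.
\begin{itemize}
\item[(F1)] A solvable group of invertible complex matrices has a triangularizable subgroup of finite index.
\item[(F2)] If the center of a group has finite index, then its commutator subgroup is finite. An extension of a locally finite group by a locally finite group is locally finite.
\item[(F3)] A torsion-free, locally nilpotent group $N$ embeds in $\exp\mathfrak n$, where $\mathfrak n$ is a locally nilpotent Lie algebra over $\QQ$ spanned by $\log N$. Automorphisms of $N$ extend uniquely to $\mathfrak n$. A normal subgroup with torsion-free quotient corresponds to an ideal, and the quotient group to the quotient algebra. An abelian group $M$ corresponds to $M\otimes\QQ$. If $\dim\mathfrak n<\infty$, the finitely generated subgroups of $N$ are discrete in the Lie group $\exp(\mathfrak n\otimes\RR)$.
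\item[(F4)] If $t_1,\dots,t_k$ generate $G$, then $G'$ is generated by the conjugates of the commutators $[t_i,t_j]$ by the elements $t_1^{a_1}\cdots t_k^{a_k}$ with $a_1,\dots,a_k\in\ZZ$ \citep{tomaszewski}.
\end{itemize}

\begin{lemma}\label{lem:linear}
Let $V$ be a rational vector space of finite dimension.
\begin{itemize}
\item[(1)] If a linear map $g$ of $V$ has only positive eigenvalues and $m\geq1$, then every subspace of $V$ or of $V\otimes\CC$ that is invariant under $g^m$ is invariant under $g$.
\item[(2)] A solvable group $Q$ of such maps is triangular in some basis of $V\otimes\CC$. In that basis, every element with a positive power in $Q'$ is unitriangular.
\item[(3)] Let $G$ be positive with $G_0$ trivial, and let $N$ be the subgroup of elements with a positive power in $G'$. Then $N$ is torsion-free and nilpotent. Its Lie algebra has finite dimension, and $G$ acts on it with positive eigenvalues.
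\end{itemize}
\end{lemma}

\begin{proof}
Hermite interpolation of $x^{1/m}$ at the eigenvalues of $g^m$ expresses $g$ as a real polynomial in $g^m$. This proves (1).

By (F1), a subgroup of finite index in $Q$ preserves a complete flag, and by (1) so does $Q$. The elements of $Q'$ are then unitriangular. A positive number with a positive power equal to $1$ is itself $1$, which proves (2).

In (3), the group $G$ is solvable and torsion-free. By (2), $N$ acts unitriangularly on each $(G_i/G_{i-1})\otimes\CC$. Hence sufficiently long commutators $[G_i,N,\dots,N]$ lie in $G_{i-1}$, and $N$ is nilpotent. The factors of the series $N\cap G_i$ embed in the groups $G_i/G_{i-1}$, so the last assertion follows from (F3).
\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}\label{app1}

\begin{proof}
We may factor out $G_0$ and look for an injective $\rho$. Let $N$ be as in Lemma~\ref{lem:linear}(3). The group $G/N$ is finitely generated, torsion-free and abelian. Choose $t_1,\dots,t_k\in G$ that map to a basis of it, and put $K_j=N\langle t_1,\dots,t_j\rangle$. Each $K_j$ is normal in $G$, and $K_j=K_{j-1}\rtimes\langle t_j\rangle$.

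An automorphism $\alpha$ of a real Lie algebra with positive eigenvalues has a unique logarithm with real eigenvalues, and this defines the powers $\alpha^s$ for $s\in\RR$. They are automorphisms too. Indeed, the coordinates of $\alpha^s[X,Y]-[\alpha^sX,\alpha^sY]$ are exponential polynomials in $s$ with real exponents. They vanish at every integer, so they vanish identically. We use the same notation for automorphisms of split groups.

We construct, by induction on $j$, a split group $H_j$, an injective homomorphism $\rho:K_j\to H_j$, and an action $g\mapsto\alpha_g$ of $G$ on $H_j$ by continuous automorphisms with positive eigenvalues. They will satisfy
\begin{equation}\label{equiv}
\alpha_g(\rho(x))=\rho(gxg^{-1}),\qquad \alpha_x(h)=\rho(x)h\rho(x)^{-1}\qquad(g\in G,\ x\in K_j,\ h\in H_j).
\end{equation}
For $j=0$, take $H_0=\exp(\mathfrak n\otimes\RR)$.

For the inductive step, write $t=t_j$. Let $H_j=H_{j-1}\rtimes\{e_j(s):s\in\RR\}$, where $e_j(s)$ acts as $\alpha_t^s$. The Lie algebra of $H_j$ is solvable, so by Lie's theorem the eigenvalues of its adjoint operators are given by complex linear forms. These forms are real on the Lie algebra of $H_{j-1}$ and on the generator of $e_j$. Hence they are real everywhere, and $H_j$ is split.

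Extend $\rho$ to $K_j$ by $\rho(t)=e_j(1)$. This is an injective homomorphism, and for $x\in K_j$ conjugation by $\rho(x)$ acts on $H_{j-1}$ as $\alpha_x$. For $g\in G$, define
\[
\alpha_g\bigl(h\,e_j(s)\bigr)=\alpha_g(h)\,\rho(gtg^{-1})^s\qquad(h\in H_{j-1},\ s\in\RR).
\]
On $H_{j-1}$, conjugation by $\rho(gtg^{-1})^s$ and the map $\alpha_g\alpha_t^s\alpha_g^{-1}$ are one-parameter groups whose generators have real eigenvalues. They agree at $s=1$, and so they agree for all $s$. It follows that $\alpha_g$ is a homomorphism of $H_j$. Since $gtg^{-1}\in Nt$, it induces the identity on $H_j/H_{j-1}$. Thus it is an automorphism with positive eigenvalues.

The first identity in (\ref{equiv}) holds for $x\in K_{j-1}$ and for $x=t$, hence for all $x\in K_j$. The second identity, and the identity $\alpha_{gg'}=\alpha_g\alpha_{g'}$, hold on $H_{j-1}$ and at $e_j(1)$. Continuous automorphisms commute with real powers, so both hold on $H_j$. This completes the induction.

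Put $H=H_k$. The first property in the lemma follows from (F3). For the second, note that the map $(h,s_1,\dots,s_k)\mapsto h\,e_1(s_1)\cdots e_k(s_k)$ is a homeomorphism from $H_0\times\RR^k$ onto $H$. The point $\rho(nt_1^{a_1}\cdots t_k^{a_k})$ has coordinates $(\rho(n),a_1,\dots,a_k)$. A bounded set therefore allows only finitely many integer vectors $(a_1,\dots,a_k)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:structure}}\label{app2}

\begin{proof}
Statement (d) passes to quotients of $G$. We begin with a consequence of it.

\begin{quote}
$(*)$ Let $M$ be a torsion-free abelian normal subgroup of a group satisfying (d), and let $g$ be an element of that group. Then each vector of $M\otimes\QQ$ lies in a $g$-invariant subspace of finite dimension on which $g$ has only positive eigenvalues.
\end{quote}

To see this, regard $M$ as a module over $\ZZ[x,x^{-1}]$, with $x$ acting as conjugation by $g$. Let $m\in M$, let $M_0$ be the submodule it generates, and let $I$ be its annihilator. If all common zeros of $I$ in $\CC\setminus\{0\}$ are positive, then $I\otimes\QQ$ is generated by a nonzero polynomial with only positive roots, and $M_0\otimes\QQ$ is the required subspace.

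Otherwise $I$ has a common zero $\gamma\in\CC\setminus[0,\infty)$. Sending $(p\cdot m,\ j)$ to the map $z\mapsto\gamma^jz+p(\gamma)$ defines a homomorphism of $M_0\rtimes\ZZ$ onto $\Gamma_\gamma$. We check that it factors through the subgroup $\langle m,g\rangle$. Suppose that $(p\cdot m)g^j=1$ there. Then $g^j$ commutes with $m$, and $p\cdot m$ commutes with $g$. So $x^j-1$ and $(x-1)p$ lie in $I$, which gives $\gamma^j=1$ and $p(\gamma)=0$. Thus $\langle m,g\rangle$ maps onto $\Gamma_\gamma$, contrary to (d). This proves $(*)$.

We now use induction on the derived length of a solvable normal subgroup of finite index in $G$. If the length is zero, $G$ is finite and hence positive. Otherwise let $M$ be the last nontrivial term of the derived series of that subgroup. It is abelian and normal in $G$, and $G/M$ is positive by induction. Let $L/M$ be the locally finite term of a series for $G/M$. By (F2), we are free to factor out locally finite normal subgroups of $G$.

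\smallskip
\textbf{Step 1: removing torsion.} Factor out the torsion subgroup of $M$. Each element of $L$ acts on $M\otimes\QQ$ with finite order, and so by $(*)$ it acts trivially. Thus $M$ is central in $L$. By (F2), every finitely generated subgroup of $L$ has a finite commutator subgroup, so $L'$ is locally finite. The preimage in $L$ of the torsion subgroup of $L/L'$ is therefore locally finite, and it is normal in $G$. Factor it out, and rename the image of $L$ as $M$.

Now $M$ is torsion-free abelian, and $Q=G/M$ is positive with trivial locally finite term. In view of $(*)$, it remains only to show that $V=M\otimes\QQ$ has finite dimension.

\smallskip
\textbf{Step 2: every subspace of $V$ of finite dimension lies in a $Q$-invariant one of finite dimension.} Refine the series of $Q$ to a chain $1=Q_0\leq\dots\leq Q_l=Q$ in which each term is normal in the next, with a torsion-free abelian quotient of rank one. We prove the assertion for $Q_i$ by induction on $i$.

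Choose $t\in Q_i\setminus Q_{i-1}$. By $(*)$, a given subspace of finite dimension lies in a $t$-invariant subspace $W$ of finite dimension. The span $W_1$ of $Q_{i-1}W$ has finite dimension by induction, and it is invariant under $Q_{i-1}\langle t\rangle$. Every $g\in Q_i$ has a positive power in this subgroup. By $(*)$ and Lemma~\ref{lem:linear}(1), $g$ preserves $W_1$.

\smallskip
\textbf{Step 3: the torsion-free group $N=G'M$ is locally nilpotent.} Let $K\leq N$ be finitely generated. By Lemma~\ref{lem:linear}(3), $K/(K\cap M)$ is nilpotent, and hence finitely presented. So $K\cap M$ is generated by the $K$-conjugates of finitely many elements. By Step 2 it lies in a $Q$-invariant subspace of finite dimension. By $(*)$ and Lemma~\ref{lem:linear}(2), $K$ acts unitriangularly on that subspace. Therefore $K$ is nilpotent.

\smallskip
\textbf{Step 4: conclusion.} Let $\mathfrak n$ be the Lie algebra of $N$. It contains $V$, and $\mathfrak n/V$ is the Lie algebra of $Q'$, which has finite dimension. Given $g\in G$ and $X\in\mathfrak n$, some nonzero polynomial in $g$ therefore maps $X$ into $V$, and by $(*)$ another one maps the result to $0$. So every subspace of $\mathfrak n$ of finite dimension lies in one of finite dimension that is invariant under $g$ and $g^{-1}$.

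Apply this successively to the generators $t_1,\dots,t_k$ of $G$. It follows that the logarithms of the elements listed in (F4) span a subspace of finite dimension. Since $\mathfrak n$ is locally nilpotent, they generate a subalgebra $\mathfrak n_0$ of finite dimension, and $G'\subseteq\exp\mathfrak n_0$. Hence $M\cap G'$ has finite rank. The quotient $M/(M\cap G')$ embeds in the finitely generated abelian group $G/G'$. So $M$ has finite rank, and $G$ is positive.
\end{proof}

\end{document}
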